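# Logarithmic-Radius Neighborhoods Nearly Determine Every Graph, with Applications to Graph Retrieval

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that every $n$-vertex graph is determined, up to an $\varepsilon$ fraction of its edges, by the multiset of its neighborhoods of radius $O(\varepsilon^{-3}\log n)$. No assumption is made on degrees, separators or randomness, and the multiset may be inexact. The logarithm is necessary: a radius $r(n)$ guarantees vanishing relative error if and only if $r(n)/\log n\to\infty$. The same proof gives the Newman–Sohler theorem on hyperfinite graphs with polynomial parameters for every $n$. A multiscale version bounds graph edit distance by a weighted sum of neighborhood discrepancies. It yields node embeddings with exchangeable coordinates for which sorting recovers the transportation distance within a constant factor, and never underestimates edit distance by more than $O(\log^4 n)$. On graphs of polynomial growth, we obtain locality-sensitive hashing (LSH) for the edit distance itself.

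## 1 Introduction

Newman and Sohler (2013) proved that a bounded-degree hyperfinite graph is nearly determined by the statistics of its vertex neighborhoods. Here *hyperfinite* means that deleting few edges leaves components of bounded size. Mossel and Ross (2015) started a parallel line of work, shotgun assembly, which recovers random graphs from their neighborhoods. Neither theory says what neighborhoods reveal about an arbitrary graph.

Neural graph retrieval depends on the answer. A graph neural network (GNN) computes one vector from each neighborhood, and two graphs are compared by a transportation distance between their sets of vectors. Nair et al. (2026) showed that the coordinates of these vectors are exchangeable. They used this to replace transportation by per-coordinate sorting, which can be hashed. As they point out, transportation is itself only a surrogate for the quadratic assignment problem that defines graph edit distance (GED). It matches each node separately, so adjacent nodes may be sent far apart. This leaves open whether a good score certifies that the graphs are close.

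**Our contributions** We prove that a matching of neighborhoods can always be converted into a matching of edges.

—*Local determination of arbitrary graphs:* Suppose two graphs have $m$ edges in total, and their radius-$r$ neighborhoods can be paired off except for a degree-weighted fraction $\delta$. Then
$$\mathrm{GED}\le 11\,m\left(\delta+\frac{12\ln 2n}{r}\right)^{1/3}.$$
The order $\log n$ of the required radius is optimal. A second bound has the optimal rate $1/r$, up to logarithms. Along the way we prove a cancellation law: if $t$ disjoint copies of $G$ are close to $t$ disjoint copies of $H$, then $G$ is close to $H$, uniformly in $t$ and $n$.

—*Applications to graph retrieval:* **(1)** We construct node embeddings with i.i.d. coordinates whose sorted distance certifies GED on all graphs. **(2)** For graphs whose radius-$s$ balls have $O(s^d)$ vertices, this distance approximates GED within $\tilde O(n^{1-1/d})$ and supports sublinear retrieval. No $\ell_1$ embedding achieves a smaller exponent.

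## 2 Preliminaries

**Notation** $G$ and $H$ are simple graphs with $n\ge2$ vertices each, after padding with isolated vertices. We put $m=|E(G)|+|E(H)|$ and assume $m>0$. The *volume* of a vertex set is the sum of its degrees. $V_r(G)$ is the largest number of vertices in a ball of radius $r$ in $G$. Radii may be real. TV denotes total variation distance.

**Edit distance** A *partial alignment* $f$ is an injective map from a subset of $V(G)$ to $V(H)$. It *keeps* the edges $uu'\in E(G)$ and $vv'\in E(H)$ if it maps one onto the other. Let $e(f)$ be the number of edges of $G$ that it keeps. The least number of edge insertions and deletions that make $G$ isomorphic to $H$ is
$$\mathrm{GED}(G,H)=m-2\max_f e(f).$$

**Definition 1** (Views)**.** *The $r$-view of a vertex $u$ is the subgraph induced by the ball of radius $r$ around $u$, rooted at $u$, with each vertex marked by its degree in the whole graph. Let $N_G(\tau)$ count the vertices of $G$ whose view has isomorphism type $\tau$, and let $\deg\tau$ be the degree of the root. The discrepancy at radius $r$ is*
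$$\omega_r=\sum_{r\text{-views }\tau}\deg\tau\cdot|N_G(\tau)-N_H(\tau)|,\qquad \delta_r=\frac{\omega_r}{2m}\in[0,1].$$

Thus $\omega_r$ is the volume left over by a maximal pairing of vertices with equal $r$-views. It is nondecreasing in $r$. The unmarked ball of radius $r+1$ determines the $r$-view. An isomorphism of $r$-views at $u$ restricts to an isomorphism of $(r-s)$-views at every vertex within distance $s$ of $u$.

**Definition 2** (Fractional edit distance)**.** *A fractional alignment assigns weights $x_f\ge0$ to partial alignments, so that each vertex of $G$ or $H$ is used with total weight at most one. We set*
$$\mathrm{GED}^*(G,H)=m-2\max_x\sum_f x_f\,e(f).$$

**Overview of our analysis** **(1)** We turn a pairing of views into a fractional alignment. **(2)** We round fractional alignments, with a loss independent of $n$. **(3)** A separate argument uses all radii together, and its bound leads to embeddings and hashing.

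## 3 Local Determination of Graphs

### 3.1 Setting

**(1) Arbitrary graphs** The graphs may be dense, expanding or highly symmetric.

**(2) Anonymous neighborhoods** Views carry no vertex identifiers. A view may occur once or $n$ times.

**(3) Inexact statistics** The two multisets of views need not be equal.

### 3.2 Why neighborhoods suffice: a high level explanation

**From views to a fractional alignment** Pair the vertices with equal views. Each pair supplies an isomorphism between two balls, but these maps overlap and disagree. We blend them using slowly varying weights. A ball has at most $n$ vertices, so weights that change by a factor $1+O(\log n/r)$ per step can fade out within radius $r$. The weights must also sum to at most one at each vertex, in both graphs. We arrange this by taking a random local step and then reversing it by Bayes' rule.

**From a fractional alignment to a bijection** Fixing one partial map blocks others, and may leave vertices without a partner. We reroute each blocked map backward through the one just fixed. This repairs the fractional alignment at a cost equal to the number of edges just broken, so the process can be repeated.

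### 3.3 Formal characterization of local determination

**Center rules** A *center rule of range $R$* assigns to each $R$-view a probability distribution on its vertices, equivariantly under isomorphisms. In any graph, it gives each vertex $u$ a distribution $Q(u,\cdot)$. Its *roughness* on $G$ is
$$\gamma=\sum_{uu'\in E(G)}\mathrm{TV}\big(Q(u,\cdot),Q(u',\cdot)\big).$$
All statements below are proven in Appendix C.

**Lemma 3** (Blending)**.** *Every center rule of range $R$ satisfies $\mathrm{GED}^*(G,H)\le2\gamma+\omega_{3R}/2$.*

Call $G$ *$(\varepsilon,\rho)$-decomposable*, for an integer $\rho$, if its vertices can be partitioned into parts of diameter at most $\rho$ with at most $\varepsilon|E(G)|$ edges between parts. Distances are measured in $G$.

**Lemma 4** (Smooth rules exist)**.**

*(a) For every $G$ and $R>0$, some rule of range $R$ has $\gamma\le2|E(G)|\ln(2V_R(G))/R$.*

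*(b) If $G$ is $(\varepsilon,\rho)$-decomposable and $K=\lceil2\varepsilon^{-2}\ln(2V_\rho(G))\rceil$, then some rule of range at most $\rho+K$ has $\gamma\le2\varepsilon|E(G)|$.*

**Rounding** The next lemma does not involve views.

**Lemma 5** (Rounding and cancellation)**.** *For all $G$ and $H$,*
$$\mathrm{GED}(G,H)\le11\,m^{2/3}\,\mathrm{GED}^*(G,H)^{1/3}.$$
*In particular, if $t$ disjoint copies satisfy $\mathrm{GED}(tG,tH)\le\varepsilon tm$ for some $t$, then $\mathrm{GED}(G,H)\le11\varepsilon^{1/3}m$.*

**Key results** Lemmas 3–5 combine to give the main theorem.

**Theorem 6** (Neighborhoods determine graphs)**.**

*(a) For all $G$, $H$ and $r>0$,*
$$\mathrm{GED}(G,H)\le11\,m\left(\delta_r+\frac{12\ln(2V_r(G))}{r}\right)^{1/3}.$$

*(b) If $G$ is $(\varepsilon,\rho)$-decomposable and $r\ge3(\rho+K)$, with $K$ as in Lemma 4, then for every $H$,*
$$\mathrm{GED}(G,H)\le11\,m\,(\delta_r+4\varepsilon)^{1/3}.$$

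Since $V_r(G)\le n$, part (a) gives the bound in the introduction. Part (b) contains the Newman–Sohler theorem. For maximum degree $\Delta\ge2$ and $\rho\ge1$, it needs only $r=O(\varepsilon^{-2}\rho\log\Delta)$. Planar graphs allow $\rho=O(1/\varepsilon)$ (Klein et al., 1993).

**Proposition 7** (The radius is optimal)**.** *There is $c>0$ such that, for all large $n$ and all $1\le r\le\sqrt n$, two graphs of maximum degree six have $\omega_r=0$ and $\mathrm{GED}\ge c\,m\min\{1,\log n/r\}$.*

Hence equality of $r(n)$-views forces $\mathrm{GED}=o(m)$ exactly when $r(n)/\log n\to\infty$.

**Using all radii** The cube root can be removed at the price of logarithmic factors. Discrepancies at large radii then matter much less than those at small radii. Define
$$\Gamma(G,H)=\sum_{s=1}^\infty\frac{\omega_s}{s^2}.$$

**Theorem 8** (Multiscale bound)**.** *There is an absolute constant $C$ with the following property. For all $G$, $H$ and integers $r\ge1$, with $V=\max\{V_r(G),V_r(H)\}$,*
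$$\mathrm{GED}(G,H)\le C\log^2(2V)\log^2(2r)\left(\frac mr+\sum_{s=1}^r\frac{\omega_s}{s^2}\right).\tag{1}$$
*Consequently, $\mathrm{GED}(G,H)=O(\log^4n)\cdot\Gamma(G,H)$. For bounded degree, a randomized polynomial-time algorithm finds a bijection whose expected cost meets these bounds.*

When $\omega_r=0$, Eq. (1) matches Proposition 7 up to logarithmic factors.

## 4 Applications to Graph Retrieval

### 4.1 Use of exchangeable coordinates to certify edit distance

**Sorted and transportation distances** For node embeddings $x(u)\in\mathbb R^D$, collected in matrices $X_G$ and $X_H$, put
$$\mathrm{Tr}(G,H)=\frac1D\min_\pi\sum_u\|x(u)-x(\pi u)\|_1,$$
$$\mathrm{Sort}(G,H)=\frac1D\sum_{i=1}^D\big\|\mathrm{SORT}(X_G[:,i])-\mathrm{SORT}(X_H[:,i])\big\|_1,$$
where $\pi$ ranges over bijections. These are the quantities of Nair et al. for unit edit costs, written as distances. Sorting optimizes each coordinate separately, so $\mathrm{Sort}\le\mathrm{Tr}$.

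**The embedding** Let $\tau_s(u)$ be the type of the $s$-view of $u$. Put $w_s=s^{-2}$ for $s<n$, and $w_n=\sum_{s\ge n}s^{-2}$. Views do not change beyond radius $n$, so $\Gamma=\sum_{s\le n}w_s\omega_s$. Define
$$x(u)[i]=\deg u\sum_{s=1}^n w_s\,\xi_i\big(s,\tau_s(u)\big).\tag{2}$$
The variables $\xi_i(s,\tau)$ are independent and shared by all graphs. Each equals $1/p$ with probability $p=1/(4n^2)$, and is zero otherwise. The coordinates are therefore i.i.d., and in particular exchangeable.

**Theorem 9.** *For some $D=\mathrm{poly}(n)$, with probability at least $1-2^{-n}$, all pairs of $n$-vertex graphs satisfy*
$$\tfrac14\Gamma\le\mathrm{Sort}\le\mathrm{Tr}\le2\Gamma,\qquad \mathrm{GED}=O(\log^4n)\cdot\mathrm{Sort}.$$

### 4.2 Locality sensitive hashing for edit distance

A class of graphs has *growth $d\ge1$* if $V_s(G)=O(s^d)$ for $s\ge1$, uniformly over the class. Examples are subgraphs of grids, and contact graphs of non-overlapping unit balls in $\mathbb R^d$. Put $\kappa=\log^5n$ if $d=1$, and $\kappa=n^{1-1/d}\log^4n$ if $d>1$.

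**Corollary 10.** *On a class of growth $d$, each of $\Gamma$, $\mathrm{Sort}$ and $\mathrm{Tr}$ approximates GED with distortion $O(\kappa)$. For every $c\ge2$, a corpus of $N$ such graphs has a polynomial-size LSH index with query time $N^{O(1/c)}\mathrm{poly}(n)$. Given a query from the class, it returns with probability at least $2/3$ a graph whose GED to the query is within $O(c\kappa)$ times the minimum.*

The sorted distance of any isomorphism-equivariant node embedding is an $\ell_1$ distance. So the next bound also applies to trained embeddings.

**Proposition 11.** *For every $d>1$, there is a class of growth $d$ on which every embedding of GED into $\ell_1$ has distortion $\Omega(n^{1-1/d}/\log n)$.*

## 5 Conclusions

A set of node representations contains no explicit record of adjacency. If each representation identifies a neighborhood of logarithmic radius, almost all adjacency can nevertheless be recovered, and smaller radii do not suffice. This gives sorted and transportation scores a guarantee in terms of true edit distance. The main remaining question is whether equal $r$-views always force $\mathrm{GED}=O(m\log n/r)$.

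# Appendix

## A Limitations

**(1)** Views contain more information than plain message passing extracts. The theorems fail for Weisfeiler–Leman colors, which cannot distinguish regular graphs of equal order and degree. **(2)** Eq. (2) is a random-feature embedding of large polynomial dimension. We do not claim that training finds it. **(3)** We treat unlabeled graphs and unit edge costs, and not subgraph containment. **(4)** We do not know the best exponent in Lemma 5, or the best power of the logarithm in Theorem 8.

## B Related work

**Local statistics** Newman and Sohler (2013) and Elek (2012) treat bounded-degree hyperfinite graphs. The Newman–Sohler argument cuts both graphs into small pieces and compares the frequencies of the piece types. Basu et al. (2021) determine the resulting query complexity for planar graphs, which is exponential in $\varepsilon^{-2}$. Lemma 5 replaces the comparison of frequencies, so pieces may be arbitrarily large and may all be different.

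The transfer of partitions through local statistics in Lemma 4(b) follows an idea of Schramm (2008) and Benjamini et al. (2008). The exponential weights in Lemma 4(a) are standard in metric decomposition. Zhu (2026) obtains nearly spanning common forests for graphs with the same local limit, whereas we keep nearly all edges.

**Shotgun assembly** Mossel and Ross (2015), Ding et al. (2022) and Johnston et al. (2022) study exact recovery of random graphs. Theorem 6 and Proposition 7 give the threshold for approximate recovery in the worst case.

**Edit distance** GED is NP-hard even on trees (Grohe et al., 2018). Assignment of neighborhoods is a common heuristic for it (Bause et al., 2023). Dahan et al. (2026) give additive approximations with error $\varepsilon n^2$. Breitung et al. (2026) compare GED with a transport relaxation different from Definition 2. For strings, Cormode and Muthukrishnan (2007) embed edit distance with moves into $\ell_1$ by multiscale substring counts. Their method uses a canonical parsing, which Theorem 8 does not require.

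**Borrowed ideas** Greedy covering by pieces with small boundary goes back to Ornstein and Weiss (1987). Our rerouting is a fractional form of the classical subtraction of bijections (Garsia and Milne, 1981). The decay of degrees in a random greedy process appears in Blelloch et al. (2012). The relation between nested histograms and assignments appears in Kriege et al. (2016). Proposition 11 is a direct adaptation of Khot and Naor (2006), using the gadgets of Cai et al. (1992).

## C Proofs and other technical details

### C.1 Proof of Lemma 3

In each graph, define
$$q(c)=\sum_a\deg a\;Q(a,c),\qquad W(a,u)=\sum_{c:\,q(c)>0}\frac{\deg a\;Q(a,c)\,Q(u,c)}{q(c)}.$$
Summing over either argument gives
$$\sum_aW(a,u)\le1,\qquad\sum_u\deg u\;W(a,u)=\deg a.\tag{3}$$
The function $W(a,\cdot)$ is supported within distance $2R$ of $a$. It depends only on the degrees and the distributions $Q(u,\cdot)$ at vertices within that distance. Hence an isomorphism $\varphi$ between the $3R$-views of $a\in V(G)$ and $b\in V(H)$ satisfies $W_H(b,\varphi u)=W_G(a,u)$.

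Take a maximal pairing of vertices with equal $3R$-views, and an isomorphism $\varphi_a$ for each pair. For each paired $a$ and each $t\in(0,1)$, restrict $\varphi_a$ to $\{u:W_G(a,u)>t\}$, and give this partial alignment weight $dt$. The first part of Eq. (3), applied in both graphs, shows that this is a fractional alignment. Its value is
$$S=\sum_{a\text{ paired}}\ \sum_{uu'\in E(G)}\min\{W(a,u),W(a,u')\}.$$

If the sum ran over all $a$, then the edge $uu'$ would contribute at least
$$\sum_c\min\{Q(u,c),Q(u',c)\}=1-\mathrm{TV}\big(Q(u,\cdot),Q(u',\cdot)\big).$$
By the second part of Eq. (3), an unpaired vertex $a$ accounts for at most $\deg a/2$ of that sum.

Let $\omega^G$ and $\omega^H$ be the unpaired volumes in the two graphs. We have shown that $S\ge|E(G)|-\gamma-\omega^G/2$. Paired vertices have equal degrees, so $|E(H)|-|E(G)|=(\omega^H-\omega^G)/2$. Therefore
$$m-2S\le2\gamma+(\omega^G+\omega^H)/2=2\gamma+\omega_{3R}/2.\qquad\blacksquare$$

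### C.2 Proof of Lemma 4

**Proof of (a)** Put $V=V_R(G)$ and $\beta=\ln(2V)/R$. Define
$$g_u(c)=\big[e^{\beta(R-\mathrm{dist}(u,c))}-1\big]_+,\qquad Z_u=\sum_cg_u(c),\qquad Q(u,c)=g_u(c)/Z_u.$$
This is a center rule of range $R$, and $Z_u\ge g_u(u)=2V-1\ge V$.

Let $uu'$ be an edge with $Z_u\ge Z_{u'}$. The mean value theorem gives $g_u(c)-g_{u'}(c)\le\beta(g_u(c)+1)$. At most $V$ vertices have $g_u(c)>0$, so
$$\mathrm{TV}\big(Q(u,\cdot),Q(u',\cdot)\big)\le\frac{\sum_c[g_u(c)-g_{u'}(c)]_+}{Z_u}\le\frac{\beta(Z_u+V)}{Z_u}\le2\beta.$$

**Proof of (b)** Choose one vertex in each part, and let $z(u)$ be the chosen vertex of the part containing $u$. Consider all triples $(u,u',c)$ in which $(u,u')$ is an oriented edge of $G$ and $c$ is within distance $\rho$ of $u$ or $u'$. On these triples, define $F(u,u',c)=\mathbf 1[c=z(u)]$. Its total mass is $\mu=2|E(G)|$.

For an integer $R>\rho$, we define two averaging operators on functions of triples.

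- $A_R$ averages over the triples related by an isomorphism of $R$-views at the first vertex.
- $B_R$ averages over the triples related by an isomorphism of the degree-marked subgraphs induced by the union of the $R$-balls at the first two vertices.

The classes of $A_{R+1}$ refine those of $B_R$, which refine those of $A_R$.

Given $u$, choose a uniform vertex $a$ of $G$ with the same $R$-view. Then choose a uniform isomorphism $\varphi$ from the view of $a$ to that of $u$. Let $Q_R(u,\cdot)$ be the law of $\varphi(z(a))$. For views absent from $G$, put all the mass on the root. This defines a center rule of range $R$. The preimage of a triple under $\varphi$ is uniform in its class, so
$$(A_RF)(u,u',c)=Q_R(u,c).$$

Let $h(F')=-\sum F'\ln F'$, which averaging cannot decrease. Since $Q_R(u,\cdot)$ is supported on a ball of radius $\rho$, we have $0\le h(A_RF)\le\mu\ln V_\rho(G)$. Hence some $R\in\{\rho+1,\dots,\rho+K\}$ satisfies
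$$h(A_RF)-h(B_RF)\le h(A_RF)-h(A_{R+1}F)\le\mu\varepsilon^2/2.$$
Because $A_RF=A_RB_RF$, the left side equals $\sum B_RF\ln(B_RF/A_RF)$. Pinsker's inequality gives $\|A_RF-B_RF\|_1\le\varepsilon\mu$.

Let a bar denote the exchange of $u$ and $u'$. Decomposability gives $\|F-\bar F\|_1\le2\varepsilon\mu$. The operator $B_R$ commutes with this exchange and contracts $\ell_1$. By the triangle inequality,
$$4\gamma=\|A_RF-\overline{A_RF}\|_1\le\varepsilon\mu+2\varepsilon\mu+\varepsilon\mu.$$
Thus $\gamma\le2\varepsilon|E(G)|$. $\blacksquare$

### C.3 Proof of Lemma 5

Say that a partial alignment $g$ *breaks* an edge of $G$ or $H$ if it uses an endpoint of that edge but does not keep it. Let $b_G$ and $b_H$ count the broken edges in the two graphs, and put $b(g)=b_G+b_H$. Let $G'$ and $H'$ be obtained by deleting the vertices that $g$ uses. Together they have $m-2e(g)-b(g)$ edges.

**Step 1: rerouting** We claim that
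$$\mathrm{GED}^*(G',H')\le\mathrm{GED}^*(G,H)+b(g).\tag{4}$$
Let $x$ be an optimal fractional alignment, with value $S=\sum x_fe(f)$. For every sequence $f_1,\dots,f_j$ with $j\ge1$, form the injective map
$$f_j\circ g^{-1}\circ f_{j-1}\circ\cdots\circ g^{-1}\circ f_1.$$
Restrict it to the vertices of $G'$ on which it is defined and takes a value in $H'$. Give it weight $\prod_i x_{f_i}$, and ignore empty maps.

To check feasibility, run the following walk from a vertex $u$ of $G'$. Apply a map $f$ defined at the current vertex with probability $x_f$, and die with the remaining probability. Stop if the image is in $H'$. Otherwise return through $g^{-1}$ and repeat. The total weight using $u$ is the probability of stopping in $H'$, which is at most one. The reversed walk gives the same bound at vertices of $H'$.

To bound the value $S'$ of this solution, run the walk on edges. Let $M(e,e')$ be the total weight of maps carrying $e\in E(G)$ onto $e'\in E(H)$. All row and column sums of $M$ are at most one, and its entries sum to $S$. Place one unit of mass on each edge of $G'$, and move it by $M$. On arrival in $H$:

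- mass on an edge of $H'$ is absorbed;
- mass on an edge kept by $g$ returns through $g^{-1}$ and moves again;
- mass on a broken edge is lost.

The absorbed mass is at most $S'$.

The cumulative mass visiting any edge is at most one. This follows by induction on the number of moves. An edge of $G'$ is visited only at the start. An edge of $H$ receives at most its column sum. A kept edge of $G$ receives only what its image received.

In particular, the mass still in transit tends to zero. Deficient row sums lose at most $|E(G)|-S$, and broken edges lose at most $b_H$. Hence
$$S'\ge|E(G')|-(|E(G)|-S)-b_H=S-e(g)-b(g).$$
Substituting this into Definition 2 proves Eq. (4).

**Step 2: choosing a map** Suppose that an edge is kept with total weight $y$. Each endpoint is used with weight at most one, so the edge is broken with weight at most $2(1-y)$. Summing over the edges of both graphs gives
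$$\sum_fx_f\,b(f)\le2\,\mathrm{GED}^*,\qquad\sum_fx_f\,2e(f)=m-\mathrm{GED}^*.$$
So whenever $\mathrm{GED}^*\le k<m$, some $g$ has $e(g)>0$ and
$$b(g)\le2k\cdot\frac{2e(g)}{m-k}.\tag{5}$$

**Step 3: iteration** Put $k_0=\mathrm{GED}^*(G,H)$, $m_0=m$ and $\theta=(k_0m^2)^{1/3}\ge k_0$. Write $s_i=m_i-k_i$. While $s_i>\theta$, choose $g$ by Eq. (5) in the remaining graphs, delete its vertices, and set
$$k_{i+1}=k_i+b(g),\qquad m_{i+1}=m_i-2e(g)-b(g).$$
By Eq. (4), $k_i$ always bounds the fractional distance of the remaining graphs. With $y=2e(g)/s_i$, we have
$$k_{i+1}\le(1+2y)k_i,\qquad s_{i+1}\le(1-y)s_i.$$

If the process continues after this step, then $y<1$ and $(1+2y)(1-y)^2\le1$. So at the start of every step, $k_is_i^2\le k_0m^2=\theta^3$, and hence $k_i\le\theta$. In the last step, $y\le m_i/s_i=1+k_i/s_i\le2$. The final values therefore satisfy $k\le5\theta$ and $s\le\theta$. This also holds if no step is taken.

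Extend the union of the chosen maps to a bijection. Its cost is at most the number of broken edges plus the number of remaining edges. This is $(k-k_0)+(s+k)\le11\theta$.

**Cancellation** A bijection from $tG$ to $tH$ splits into $t^2$ partial alignments, one for each pair of copies. Giving each weight $1/t$ shows that $\mathrm{GED}^*(G,H)\le\mathrm{GED}(tG,tH)/t$. $\blacksquare$

### C.4 Proof of Theorem 6 and Proposition 7

**Theorem 6** For (a), apply Lemmas 3 and 4(a) with $R=r/3$. This gives $\mathrm{GED}^*\le m(\delta_r+12\ln(2V_r(G))/r)$. For (b), Lemmas 3 and 4(b), with the monotonicity of $\omega$, give $\mathrm{GED}^*\le m(\delta_r+4\varepsilon)$. Lemma 5 finishes both parts. $\blacksquare$

**Proposition 7** For every large prime $q\equiv1\pmod{20}$, Lubotzky et al. (1988) construct a $6$-regular graph on $N=q(q^2-1)/2$ vertices. Its girth is at least $2\log_5q$, and its least eigenvalue is at least $-2\sqrt5$. The eigenvalue bound implies that every two-coloring has at least $(3-\sqrt5)N/2>N/3$ monochromatic edges.

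Replace each edge by a path of odd length $L$, and call the result $X$. Every two-coloring of $X$ still has more than $N/3$ monochromatic edges. Let $G$ be two copies of $X$, and let $H$ be the bipartite double cover of $X$. Then $m=12NL$. Since $H$ is bipartite,
$$\mathrm{GED}(G,H)\ge2N/3=m/(18L).$$
Both graphs are double covers of $X$. Their $r$-views therefore agree whenever $2r+1<2L\log_5q$.

Choose $L=\Theta(1+r/\log n)$ large enough, and $N=\Theta(n/L)$ small enough, and pad to $n$ vertices. Such a prime $q$ exists by the prime number theorem in arithmetic progressions. Moreover, $\log q=\Theta(\log n)$ because $r\le\sqrt n$. $\blacksquare$

### C.5 Proof of Theorem 8

**Outline** We match vertices in rounds of decreasing radius. Each round roughly halves the unmatched volume. The main point is that matching moves the boundary of the unmatched region without enlarging it.

Let $r_j=r(2/3)^{J-j}$ for $0\le j\le J$, where $J$ is the least integer making $r_0<1$. We run rounds $j=J,\dots,1$. Let $U_j$ be the unmatched volume in both graphs before round $j$, and let $U_0$ be the final unmatched volume. Thus $U_J=2m$.

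Some edges of $G$ will be permanently *discarded*. An edge is *live* if it is not discarded and both its ends are unmatched. A *stub* is a pair consisting of an unmatched vertex and a non-live edge incident to it. Views, degrees and distances always refer to the original graphs.

We use the random partition of Calinescu et al. (2005), in the local form of Fakcharoenphol et al. (2004). For any $\ell>0$, it has parts of diameter at most $\ell$, and it cuts each edge with probability $O(\log(2V_\ell(G))/\ell)$.

**Round $j$**

1. Apply this partition with $\ell=r_j/3$. Its restriction to the unmatched vertices of $G$ defines *cells*. Discard the live edges between cells. Their expected number is $O(\log(2V))\,U_j/r_j$.
2. Take a maximal pairing of unmatched vertices with equal $r_j$-views. For each pair $(u,v)$, restrict an isomorphism of their views to the cell of $u$. Call this map a *patch*.
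3. Give the patches independent exponential clocks of rate one. When the clock of $f$ rings, match $u'$ to $f(u')$ for every $u'$ in its domain such that both are unmatched.

After the last round, complete the bijection arbitrarily.

**The volume decreases** Matches made in round $j$ preserve $r_{j-1}$-views, since $r_j-r_j/3=r_{j-1}$. So all matches made before round $j$ preserve $r_j$-views. The pairing in step 2 therefore leaves out volume exactly $\omega_{r_j}$.

At least one member of each pair is matched during the round, and the two members have equal degrees. Thus $U_{j-1}\le(U_j+\omega_{r_j})/2$, which gives
$$\frac{U_{j-1}}{r_{j-1}}\le\frac34\cdot\frac{U_j+\omega_{r_j}}{r_j}.$$
Summing over $j$, we obtain the deterministic bound
$$\sum_{j=0}^J\frac{U_j}{r_j}\le\Lambda:=\frac{8m}r+3\sum_{j=1}^J\frac{\omega_{r_j}}{r_j}.\tag{6}$$
For $1\le j<J$, monotonicity gives $\omega_{r_j}/r_j\le3\int_{r_j}^{r_{j+1}}\omega_s\,s^{-2}ds$. Also, $\omega_s=\omega_{\lfloor s\rfloor}$ and $\omega_r\le2m$. Hence $\Lambda=O(m/r+\sum_{s\le r}\omega_s/s^2)$. The expected total number of discarded edges is $O(\Lambda\log(2V))$.

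**Matching does not increase the number of stubs** Suppose that a patch $f$, with cell $P$, matches the set $Z\subseteq P$. Call an edge *severed* if it was live and exactly one of its ends becomes matched. We claim that
$$\#\{\text{severed edges}\}\le\#\{\text{stubs at }Z\cup f(Z)\text{ before this step}\}.\tag{7}$$

The patch is a degree-preserving isomorphism of induced subgraphs. So for each $u\in Z$, there is a bijection between the edges at $u$ and those at $f(u)$. It agrees with $f$ inside $P$, and it sends edges leaving $P$ to edges leaving $f(P)$.

- Let $uu'$ be a severed edge of $G$, with $u\in Z$. It was live, so $u'$ is an unmatched vertex of $P$. Since $u'\notin Z$, the vertex $f(u')$ was already matched. The corresponding edge at $f(u)$ was therefore not live.
- Let $f(u)v'$ be a severed edge of $H$, with $u\in Z$. If $v'\notin f(P)$, the corresponding edge at $u$ leaves the cell and was not live. If $v'=f(u')$, then $u'\notin Z$ although $v'$ is unmatched. So $u'$ was already matched, and $uu'$ was not live.

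This assigns distinct stubs to distinct severed edges, which proves Eq. (7).

Each severed edge creates one stub, and the stubs at $Z\cup f(Z)$ disappear. So only discarding can increase the number of stubs. Let $\sigma_j$ be their number when the clocks of round $j$ start. Then $\mathbb E\sigma_j=O(\Lambda\log(2V))$.

**Few edges are severed** Condition on the state when the clocks of round $j$ start. Every vertex is used by at most $V$ patches. In $G$, this holds because a cell has at most $V$ vertices. In $H$, the patches using a vertex come from distinct paired vertices within distance $r_j/3$ of it.

Let $\lambda_t(x)$ count the patches in which $x$ and its partner are both unmatched just before time $t$. None of these patches has rung. Hence $x$ is matched at rate $\lambda_t(x)$. This rate is an integer, is at most $V$, and is nonincreasing in $t$.

Put $L=\ln(2r)$. Call $x$ *late* if it is matched at a time $t$ with $t\lambda_t(x)>L$. A late vertex survives a cumulative rate $\int_0^t\lambda_s(x)\,ds>L$. This has probability at most $e^{-L}$.

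By Eq. (7), we may charge severed edges to the stubs of vertices at the moment they are matched. A vertex has at most $\deg x$ stubs. So late vertices contribute at most $U_j/(2r)$ in expectation.

The other vertices are matched at rate at most $\min\{V,L/t\}$, and only while $t\le L$. At every time they hold at most $\sigma_j$ stubs in total. Their expected contribution is therefore at most
$$\sigma_j\int_0^L\min\{V,L/t\}\,dt=\sigma_jL(1+\ln V).$$

**Conclusion** An edge whose ends are matched by the same patch is kept. So every edge that is not kept was discarded, was severed, or is live at the end. The last group has at most $U_0\le U_0/r_0\le\Lambda$ edges. Summing over the $J=O(\log(2r))$ rounds, the expected cost is $O(\log^2(2V)\log^2(2r))\,\Lambda$. This proves Eq. (1).

If $G\not\cong H$, their multisets of nontrivial components differ. Then $\omega_n\ge1$, and so $\Gamma\ge w_n\ge1/n$. Taking $r=n^3$ makes $m/r\le\Gamma$, and Eq. (1) gives $\mathrm{GED}=O(\log^4n)\,\Gamma$.

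For bounded degree, canonical forms and isomorphisms of views are computable in polynomial time (Babai and Luks, 1983). All other steps are elementary. $\blacksquare$

### C.6 Proofs of the results in Section 4

**Theorem 9** All the distances vanish on isomorphic graphs. So fix $G\not\cong H$, and recall that $\Gamma\ge1/n$.

In coordinate $i$, the sorted distance is at least the absolute difference of the two column sums. That difference is $|\sum_{s,\tau}c_{s,\tau}\xi_i(s,\tau)|$, where $c_{s,\tau}=w_s\deg\tau\,(N_G(\tau)-N_H(\tau))$. At most $2n^2$ coefficients are nonzero, and their absolute values sum to $\Gamma$. Consider the events that exactly one of the corresponding variables is nonzero. They show that the expected sorted distance is at least $(1-p)^{2n^2}\Gamma\ge\Gamma/2$.

For the upper bound, build a bijection $\pi$ greedily. Pair equal $n$-views maximally, then equal $(n-1)$-views among the remaining vertices, and continue down to radius one. Finish arbitrarily. Term $s$ of Eq. (2) cancels on every pair formed at a radius of at least $s$. The other pairs have total volume $\omega_s$. Since $\mathbb E\xi=1$, the expected cost of $\pi$ in one coordinate is at most $\sum_sw_s\omega_s=\Gamma$.

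Both per-coordinate quantities lie in $[0,16n^4]$, and there are at most $2^{n^2}$ pairs of graphs. Apply Hoeffding's inequality with deviation $1/(4n)$, and take a union bound. This proves the chain of inequalities for some $D=O(n^{12})$. The bound on GED follows from Theorem 8. $\blacksquare$

**Corollary 10** Let $\Delta$ bound the degrees in the class, and let $V_s=O(\min\{s^d,n\})$ bound the ball sizes. Follow an optimal edit sequence with all deletions first. Each intermediate graph is then a subgraph of $G$ or of $H$. One edit changes at most $2V_s$ of the $s$-views, so $\omega_s\le4\Delta V_s\,\mathrm{GED}$. Hence
$$\Gamma\le4\Delta\,\mathrm{GED}\sum_{s\ge1}V_s/s^2.$$
The sum is $O(\log n)$ for $d=1$, and $O(n^{1-1/d})$ for $d>1$. Theorems 8 and 9 now give the distortion.

The quantity $\Gamma$ is the $\ell_1$ distance between the vectors $(w_s\deg\tau\,N_G(\tau))_{s,\tau}$. These vectors have at most $n^2$ nonzero entries and are computable in polynomial time. The Cauchy LSH of Datar et al. (2004) gives $O(c)$-approximate near neighbor search in $\ell_1$ with exponent $O(1/c)$. Here each of its hash functions quantizes one column sum of Eq. (2), with $\xi$ drawn from the Cauchy distribution. Nonzero distances lie between $1/n$ and $O(n^2)$, so $O(\log n)$ thresholds suffice for nearest neighbor search. $\blacksquare$

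**Proposition 11** Gallager (1963) gives, for a constant $\alpha>0$ and infinitely many $N$, a binary $N/2\times N$ matrix $M$ with three ones per column and six per row, such that every nonzero vector of $\ker M$ has weight at least $\alpha N$.

For $b\in\mathbb F_2^N$, build a graph as follows.

- Row $j$ has two vertices, $(j,0)$ and $(j,1)$.
- Column $i$ has four vertices $(i,a)$, one for each assignment $a$ of bits to its three rows with sum $b_i$. Join $(i,a)$ to $(j,a_j)$ for each of these rows.
- Add a path with one vertex for each row and each column. Join each path vertex to all vertices of its row or column.
- Attach two leaves to the first path vertex, and one leaf to every other path vertex.

Replace each edge by a path of length $L=\lceil N^{1/(d-1)}\rceil$, and call the result $G_b$. It has $n=\Theta(NL)=\Theta(L^d)$ vertices. Balls of radius $s\le L$ have $O(s)$ vertices. So the class has growth $d$, and $N=\Theta(n^{1-1/d})$.

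Before subdivision, no vertex has degree two, and the leaves identify the path and its direction. An isomorphism therefore fixes every row and column as a set, and it is determined by which row pairs it swaps. It follows that $G_b\cong G_{b'}$ exactly when $b-b'$ lies in the row space of $M$.

For uniform $b$, there are thus at least $2^{N/2}$ equally likely isomorphism classes. At most $n^{2k}$ classes lie within edit distance $k$ of a given graph. Hence independent uniform $b,b'$ satisfy $\mathbb E\,\mathrm{GED}(G_b,G_{b'})=\Omega(N/\log n)$. On the other hand, flipping one bit of $b$ only requires moving four edge endpoints, so $\mathrm{GED}(G_b,G_{b+e_i})\le8$.

Let $\psi$ be a $\{0,1\}$-valued function of the isomorphism class of $G_b$. Its Fourier support lies in $\ker M$. For uniform $i$, this gives
$$\mathbb E|\psi(b)-\psi(b+e_i)|=4\sum_z\hat\psi(z)^2\frac{|z|}N\ge4\alpha\,\mathrm{Var}\,\psi=2\alpha\,\mathbb E|\psi(b)-\psi(b')|.$$
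Every $\ell_1$ distance on a finite set is a nonnegative combination of such cut distances, so it obeys the same inequality. Comparing with the two GED estimates gives distortion $\Omega(N/\log n)$. $\blacksquare$
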